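\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator*{\opt}{opt}

\title{Optimal Portfolio with Ratio Type Periodic Evaluation\\ beyond Power Utility and Diffusion Markets}
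\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.6in}

\begin{abstract}
This paper considers an agent who collects utility, over an infinite horizon, from the ratios $X_{T_i}/X_{T_{i-1}}^{\gamma}$ of wealth at successive evaluation dates, where $\gamma\in[0,1]$. Earlier solutions require power or logarithmic utility and a diffusion market. We show that the attainable ratios form a convex set up to domination, although the objective need not be concave in wealth. This yields existence, uniqueness, a first-order characterization and strong duality in semimartingale markets with convex constraints, for concave, strictly increasing and differentiable utilities. The hypotheses are that there is no unbounded profit with bounded risk and that the value is finite and sublinear in the scale of the ratios. Strict concavity and an Inada condition are added only for $\gamma\in\{0,1\}$. For power utility, sublinearity is automatic, and we identify the critical discount rate when the dates are equally spaced. In the Black--Scholes market without short-selling, we obtain the critical rate explicitly for utilities of growth order less than one, together with a feedback optimal portfolio above that rate.
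\end{abstract}

\section{Introduction}

Most of the portfolio theory that follows \cite{Mer71} measures success by consumption or terminal wealth. For long horizons it often uses a growth rate instead, as in \cite{BP99} and \cite{FS99}. A fund manager, however, is appraised at regular dates, and each appraisal is made against the previous one. \cite{TZ23} modelled this by summing discounted S-shaped utilities of the differences $X_{T_i}-\gamma X_{T_{i-1}}$, and \cite{HT24} added quasi-hyperbolic discounting.

\cite{WYY23} replaced the difference by a ratio and studied
\begin{equation}\label{intro}
\sup_{\pi}\ \E\left[\sum_{i\ge1}e^{-\delta T_i}\,U\bigg(\frac{X_{T_i}}{X_{T_{i-1}}^{\gamma}}\bigg)\right].
\end{equation}
Their main result (Theorem 3.1 there) gives the value and the optimal portfolio for $U(v)=v^\alpha/\alpha$ in a Black--Scholes market without short-selling. They also solve the logarithmic case. \cite{WYY24a} extended both cases to an incomplete market with a stochastic factor. The most general result known to us is in \cite{WYY24b}. It treats power utility with a factor-dependent weight under convex constraints, in a one-factor diffusion model with bounded interest rate and Sharpe ratio, when $\delta$ exceeds a constant computed from those bounds.

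These three papers use the scaling of $U$ to remove wealth from the dynamic programming equation, and for power utility they then solve a fixed point problem by contraction. For other utilities this reduction is not available. The usual convex duality does not apply directly either, since past wealth appears in a denominator. For instance, $x_1^{\alpha}x_0^{-\alpha\gamma}$ is strictly convex in $x_0$ when $\alpha,\gamma>0$.

The present paper starts from the observation that \eqref{intro} is nevertheless a concave program. Take two funds and, at each evaluation date, rebalance between them in proportion to their values \emph{raised to the power $1-\gamma$}. The ratios of the new fund dominate the average of the ratios of the original two, at all dates simultaneously (Lemma \ref{mix}). We draw three conclusions from this.

First, Theorem \ref{main} solves the problem in a semimartingale market with predictable closed convex constraints that permit holding cash. The utilities may be random, and are assumed concave, strictly increasing and differentiable. For $\gamma\in\{0,1\}$ they are also assumed strictly concave with infinite slope at zero. Suppose that there is no unbounded profit with bounded risk, and that the value is finite and sublinear as a function of a common scale factor on the ratios. Then there is a unique optimal wealth process. In each period it is growth optimal under a measure built from present and future marginal utilities, and there is no duality gap. For $0<\gamma<1$ the benchmark itself forces uniqueness and keeps the optimal wealth positive, so exponential utility, for example, is covered.

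Second, for power utility in such a market, finiteness of the value is all that is needed. For equally spaced dates, Theorem \ref{power} locates the discount rate that separates finite from infinite value. In It\^o markets with bounded interest rate and Sharpe ratio, and with utility weights bounded above and away from zero, this rate is the risk-sensitive growth rate at exponent $\alpha(1-\gamma)$. This replaces the sufficient condition of \cite{WYY24b} by the exact threshold.

Third, we return to the market of \cite{WYY23} with a deterministic utility as above, whose growth order at infinity is $\bar\alpha<1$. Theorem \ref{bs} shows that the critical discount rate depends on $U$ only through $\bar\alpha$. Above that rate it identifies the value as the unique solution of a Bellman equation within a growth class and gives the optimal portfolio in feedback form. For a general utility we do not decide what happens exactly at the critical rate.

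Several of our tools are borrowed. The sublinearity condition and its use for uniform integrability come from \cite{KS03}, and were extended to random utilities by \cite{Mos15}. We use the existence theorem for num\'eraire portfolios of \cite{KK07}, together with the idea in \cite{Kar13} of treating an optimizer as a num\'eraire portfolio under another measure. The projected Sharpe ratio in Section \ref{sec-bs} is that of \cite{XS92}, and the one-period reduction there follows \cite{TZ23} and \cite{WYY23}. After our change of variables the dynamics are of von Neumann--Gale type, and our dual variables resemble the dual paths in \cite{BET08}. A change of variables also gives duality for a different ratio criterion, multiplicative habit formation, in \cite{KP25}.

Section \ref{sec-model} sets up the market and the problem. Section \ref{sec-general} contains the convexity lemma and the main theorem. Section \ref{sec-power} treats power utility, and Section \ref{sec-bs} treats the Black--Scholes market without short-selling. The proofs are given in Section \ref{sec-proof}.

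\section{Market Model and Problem Formulation}\label{sec-model}

Let $(\Omega,\cF,(\cF_t)_{t\ge0},\PP)$ satisfy the usual conditions, with $\cF_0$ trivial. The bank account $B$ is a strictly positive adapted c\`adl\`ag process with $B_0=1$. There are $d$ stocks with discounted prices $S^k_0\,\mathcal E(M^k)$, where $M$ is an $\RR^d$-valued semimartingale with $M_0=0$ and $\Delta M^k>-1$.

Trading constraints are described by a process $K$ whose values are closed convex subsets of $\RR^d$. As in \citet[Definition 2.7]{KK07}, we require that $\{K\cap F\ne\emptyset\}$ be predictable for each closed $F\subset\RR^d$, and that $K$ contain the null investments, that is, the positions which produce neither gains nor losses. When no asset is redundant, the last requirement is simply $0\in K$. A \emph{portfolio} is a predictable $M$-integrable process $\pi$ of wealth proportions with $\pi\in K$ and $\pi^\tr\Delta M>-1$. Its wealth from initial capital $x>0$ is
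\[
X^\pi=xB\,\mathcal E(\pi\cdot M)>0 .
\]

The evaluation dates are finite stopping times $0=T_0<T_1<\cdots$ with $T_i\to\infty$. We write $\E_i:=\E[\,\cdot\mid\cF_{T_i}]$ and call a sequence adapted if its $i$-th term is $\cF_{T_i}$-measurable. The market satisfies \emph{NUPBR} (no unbounded profit with bounded risk) if, for every $i$, the set of all $X^\pi_{T_i}$ with $x=1$ is bounded in probability.

Fix $\gamma\in[0,1]$ and put
\[
c:=1-\gamma .
\]
The following assumption is in force throughout. Discount factors are included in $U_i$.

\begin{Assumption}\label{assU}
For $i\ge1$, the utility $U_i:\Omega\times(0,\infty)\to\RR$ is $\cF_{T_i}$-measurable in $\omega$, and is concave, strictly increasing and continuously differentiable in its second argument. If $\gamma\in\{0,1\}$, it is also strictly concave with $U_i'(0+)=\infty$.
\end{Assumption}

Set $U_i(0):=U_i(0+)$ and $U_i'(0):=U_i'(0+)$. For a nonnegative adapted sequence $P=(P_i)_{i\ge1}$, let
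\[
J(P):=\E\bigg[\sum_{i\ge1}U_i(P_i)\bigg],
\]
with $J(P):=-\infty$ if $\E[\sum_iU_i(P_i)^-]=\infty$. This convention takes the place of the integrability condition on admissible portfolios in \cite{WYY23}. The problem is
\begin{equation}\label{problem}
V(x):=\sup_\pi J\Big(\big(X^\pi_{T_i}/(X^\pi_{T_{i-1}})^\gamma\big)_{i\ge1}\Big).
\end{equation}

Let $\cR_i$ be the set of gross returns $X^\pi_{T_i}/X^\pi_{T_{i-1}}$. A \emph{strategy} is a sequence $R=(R_i)_{i\ge1}$ with $R_i\in\cR_i$. Every strategy is generated by a portfolio, obtained by pasting at the evaluation dates. We write $R^B$ for the strategy that holds only the bank account.

A \emph{num\'eraire portfolio} on $[0,T_i]$ under a probability $\QQ$ is a portfolio $\hat\pi$ such that $X^\pi/X^{\hat\pi}$ is a $\QQ$-supermartingale on $[0,T_i]$ for every portfolio $\pi$. The next lemma contains all that we need to know about the market.

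\begin{lem}\label{market}
\begin{enumerate}
\item[(i)] If $\rho,\rho'\in\cR_i$ and $\lambda$ is $\cF_{T_{i-1}}$-measurable with values in $[0,1]$, then $\lambda\rho+(1-\lambda)\rho'\in\cR_i$.
\item[(ii)] NUPBR holds if and only if every $\cR_i$ is bounded in probability.
\item[(iii)] Suppose that NUPBR holds and $\QQ\sim\PP$. Then there is a num\'eraire portfolio on $[0,T_i]$ under $\QQ$. Let $N$ be its wealth and $\hat\rho:=N_{T_i}/N_{T_{i-1}}$. Then $\E_\QQ[\rho/\hat\rho]\le1$ for all $\rho\in\cR_i$. Moreover, every wealth process with return $\hat\rho$ in period $i$ satisfies $X_t/X_{T_{i-1}}=N_t/N_{T_{i-1}}$ on $[T_{i-1},T_i]$.
\end{enumerate}
\end{lem}

\section{Periodic Evaluation under General Utility}\label{sec-general}

For $z>0$ and a strategy $R$, define the \emph{performance} $P=P(z,R)$ and the \emph{scale} $Y=Y(z,R)$ by
\begin{equation}\label{PY}
Y_0=z,\qquad P_i=Y_{i-1}R_i,\qquad Y_i=Y_{i-1}R_i^{\,c}=P_i^{\,c}\,Y_{i-1}^{\gamma},\qquad i\ge1 .
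\end{equation}
Both are proportional to $z$. For $z=x^c$ we have $Y_i=X_{T_i}^c$ and $P_i=X_{T_i}/X_{T_{i-1}}^\gamma$. Hence
\begin{equation}\label{udef}
V(x)=u(x^{1-\gamma}),\qquad\text{where}\quad u(z):=\sup_RJ(P(z,R)).
\end{equation}
The whole paper rests on the following superadditivity.

\begin{lem}\label{mix}
Let $z,z'>0$, let $R,R'$ be strategies, and let $(P,Y)$ and $(P',Y')$ be given by \eqref{PY} for $(z,R)$ and $(z',R')$. Then
\[
R_i'':=\frac{Y_{i-1}R_i+Y'_{i-1}R'_i}{Y_{i-1}+Y'_{i-1}},\qquad i\ge1,
\]
is a strategy, and
\[
P(z+z',R'')\ge P+P',\qquad Y(z+z',R'')\ge Y+Y'.
\]
If $0<\gamma<1$, then $P_{i+1}(z+z',R'')>P_{i+1}+P'_{i+1}$ on $\{R_i\ne R'_i\}$.
\end{lem}

\subsection{Duality Method and Main Results}

A dual variable must price both the current performance and the scale carried into the next period. Let $\cD$ be the set of pairs $(q,\ell)$ of finite nonnegative adapted sequences $(q_i)_{i\ge1}$ and $(\ell_i)_{i\ge0}$ such that
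\begin{equation}\label{dualset}
\E_{i-1}\big[q_i\rho+\ell_i\rho^{\,c}\big]\le\ell_{i-1},\qquad i\ge1,\ \rho\in\cR_i .
\end{equation}
Put $\Phi_i(w):=\sup_{v>0}\{U_i(v)-wv\}$ for $w\ge0$.

Given $z>0$ and a strategy $R^*$, write $P^*:=P(z,R^*)$ and $Y^*:=Y(z,R^*)$, and set
\begin{equation}\label{msD}
m_i:=P_i^*U_i'(P_i^*),\qquad s_i:=\E_i\bigg[\sum_{j>i}m_j\bigg],\qquad D_i:=m_i+(1-\gamma)s_i .
\end{equation}
The two terms of $D_i$ measure the effect of a proportional increase of $R_i^*$ on the current evaluation and on all later ones. We say that $R^*$ satisfies the \emph{first-order condition at $z$} if $J(P^*)$ and $s_0$ are finite and
\begin{equation}\label{foc}
\E\left[D_i\,\frac{\rho}{R_i^*}\right]\le\E[D_i],\qquad i\ge1,\ \rho\in\cR_i .
\end{equation}
Although \eqref{foc} tests only one period at a time, it implies global optimality.

\begin{prop}\label{suff}
\begin{enumerate}
\item[(i)] If $(q,\ell)\in\cD$, then $\E[\sum_iq_iP_i(z,R)]\le z\ell_0$ for every $z>0$ and every strategy $R$.
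\item[(ii)] Suppose that $R^*$ satisfies the first-order condition at $z$. Then
\begin{equation}\label{dualopt}
q_i^*:=U_i'(P_i^*),\qquad \ell_i^*:=s_i/Y_i^*
\end{equation}
defines an element of $\cD$, the strategy $R^*$ attains $u(z)$, and
\begin{equation}\label{supergrad}
u(z')\le u(z)+(z'-z)\,s_0/z,\qquad z'>0 .
\end{equation}
\end{enumerate}
\end{prop}

To prove existence we first enlarge the feasible set. Consider the nonnegative adapted sequences that are dominated by $P(z,R)$ for some strategy $R$. Let $\cC(z)$ be their closure, among finite-valued sequences, under convergence in probability of each coordinate. By Lemma \ref{mix},
\begin{equation}\label{cone}
\cC(z)=z\,\cC(1),\qquad \cC(z)+\cC(z')\subset\cC(z+z') .
\end{equation}
In particular $\cC(z)$ is convex. Let $\bar u(z):=\sup_{P\in\cC(z)}J(P)\ge u(z)$. The next result says that the maximizer of this relaxed problem is generated by a portfolio.

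\begin{prop}\label{exist}
Suppose that NUPBR holds, that $\bar u$ is real-valued on $(0,\infty)$, and that $\bar u(z)/z\to0$ as $z\to\infty$. Then $u=\bar u$, and this function is concave and differentiable. For every $z>0$ some strategy satisfies the first-order condition at $z$, with $s_0=zu'(z)$.
\end{prop}

We can now state the main result.

\begin{thm}[Existence and Verification Theorem]\label{main}
Under Assumption \ref{assU}, the following are equivalent.
\begin{enumerate}
\item[(a)] NUPBR holds, $u$ is real-valued on $(0,\infty)$, and $u(z)/z\to0$ as $z\to\infty$.
\item[(b)] For every $z>0$ some strategy satisfies the first-order condition at $z$, and the corresponding numbers $s_0=s_0(z)$ satisfy $s_0(z)/z\to0$ as $z\to\infty$.
\end{enumerate}
When these hold, the following statements are true for every $z>0$. Taking $z=x^{1-\gamma}$ solves \eqref{problem}.
\begin{enumerate}
\item[(i)] There is exactly one optimal strategy $R^*$. It is the only strategy that satisfies the first-order condition at $z$.
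\item[(ii)] The optimal wealth process from a given initial capital is unique, and
\[
X_t^*=X_{T_{i-1}}^*\,\frac{N^i_t}{N^i_{T_{i-1}}},\qquad t\in[T_{i-1},T_i].
\]
Here $N^i$ is the wealth of the num\'eraire portfolio on $[0,T_i]$ under the probability $\QQ_i$ defined by $d\QQ_i/d\PP=D_i/\E[D_i]$.
\item[(iii)] The function $u$ is concave, strictly increasing and continuously differentiable, with
\[
zu'(z)=\E\bigg[\sum_{i\ge1}P_i^*U_i'(P_i^*)\bigg].
\]
\item[(iv)] There is no duality gap:
\[
u(z)=\min_{(q,\ell)\in\cD}\bigg\{\E\bigg[\sum_{i\ge1}\Phi_i(q_i)\bigg]+z\ell_0\bigg\},
\]
and the minimum is attained at \eqref{dualopt}.
\end{enumerate}
\end{thm}

\subsection{Consequences and Discussion}

Sublinearity follows from finiteness under the asymptotic elasticity condition of \cite{KS99}.

\begin{corollary}\label{AE}
Suppose that NUPBR and Assumption \ref{assU} hold with $U_i=\beta_iU$, where $U$ is deterministic and $(\beta_i)$ is positive and adapted with $\E[\sum_i\beta_i]<\infty$. Assume either that $U$ is bounded above, or that $U(\infty)=\infty$ and $\limsup_{v\to\infty}vU'(v)/U(v)<1$. If $u$ is real-valued, then all conclusions of Theorem \ref{main} hold.
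\end{corollary}

\begin{rem}
For $0<\gamma<1$ and $U(v)=-e^{-v}$, Corollary \ref{AE} gives a unique and strictly positive optimal wealth process in every market satisfying NUPBR. The reason is that the scale $Y_{i-1}R_i^{1-\gamma}$ has infinite slope at $R_i=0$, which does the work of an Inada condition. This mechanism disappears at $\gamma=0$ and $\gamma=1$, and that is why Assumption \ref{assU} asks for more there.
\end{rem}

\begin{rem}
If $U=\log$ and the $\beta_i$ in Corollary \ref{AE} are deterministic, then $D_i$ is deterministic and $\QQ_i=\PP$. Thus the ordinary num\'eraire portfolio is optimal whenever the value is finite. The independence of the logarithmic portfolio from $\gamma$ and from the evaluation dates, found by \cite{WYY23}, therefore holds in every market satisfying NUPBR.
\end{rem}

\begin{rem}
As in \cite{KS03} and \cite{Mos15}, condition (a) is necessary for the full statement (b). We do not claim that it is necessary for an optimizer to exist at one particular $z$.
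\end{rem}

\section{Periodic Evaluation under Power Utility}\label{sec-power}

In this section
\[
U_i(v)=\beta_i\,\frac{v^\alpha}{\alpha},\qquad\alpha\in(-\infty,0)\cup(0,1),
\]
where $(\beta_i)$ is any positive adapted sequence. The weights can absorb discounting, a factor-dependent multiplier and a hurdle rate, as in \cite{WYY24b}. Write $\opt$ for $\sup$ if $\alpha>0$ and for $\inf$ if $\alpha<0$, and define
\[
A^*:=\opt_R\ \E\bigg[\sum_{i\ge1}\beta_iP_i(1,R)^\alpha\bigg],\qquad a_i:=\opt_R\ \E\big[\beta_iP_i(1,R)^\alpha\big].
\]
Then $V(x)=\frac1\alpha A^*x^{\alpha(1-\gamma)}$. Each $a_i$ comes from a finite-horizon problem with a single evaluation, and different $a_i$ generally call for different strategies. Lemma \ref{mix} lets one strategy serve all of them at once.

\begin{thm}\label{power}
Suppose that NUPBR holds.
\begin{enumerate}
\item[(i)] An optimal strategy with finite objective exists if and only if $A^*<\infty$. In that case Theorem \ref{main} applies and $R^*$ does not depend on $x$. The sequence $A_i:=s_i/(Y_i^*)^\alpha$ satisfies $A_0=A^*$ and
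\begin{equation}\label{recursion}
\frac1\alpha A_{i-1}=\operatorname*{ess\,sup}_{\rho\in\cR_i}\ \E_{i-1}\left[\frac1\alpha\beta_i\rho^\alpha+\frac1\alpha A_i\rho^{\alpha(1-\gamma)}\right],
\end{equation}
where the supremum is attained at $R_i^*$.
\item[(ii)] $A^*$ lies between the two, possibly infinite, numbers
\[
\sum_{i\ge1}a_i\qquad\text{and}\qquad\bigg(\sum_{i\ge1}a_i^{1/(1-\alpha)}\bigg)^{1-\alpha}.
\]
\item[(iii)] Let $T_i=i\tau$ and $\beta_i=e^{-\delta T_i}b_i$, where $\tau>0$ and $\delta\in\RR$. Suppose that every $a_i^0:=\opt_R\E[b_iP_i(1,R)^\alpha]$ is finite, and set
\[
\delta^*:=\limsup_{i\to\infty}\frac{\log a_i^0}{i\tau}.
\]
Then $A^*<\infty$ if $\delta>\delta^*$, and $A^*=\infty$ if $\delta<\delta^*$.
\end{enumerate}
\end{thm}

If some $a_i^0$ is infinite, then $A^*=\infty$ for every $\delta$. When the coefficients are bounded, $\delta^*$ is a familiar quantity, and no Markov structure is needed to identify it.

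\begin{corollary}\label{ito}
Let $B_t=\exp(\int_0^tr_s\,ds)$ and $dM_t=\sigma_t(\xi_t\,dt+dW_t)$, where $W$ is a $d$-dimensional $(\cF_t)$-Brownian motion. Suppose that the coefficients are predictable, that $\sigma$ is invertible and locally square-integrable, and that $r$ and $\xi$ are bounded. Let $T_i=i\tau$ and $\beta_i=e^{-\delta T_i}b_i$, with all $b_i$ between two positive constants. Then NUPBR holds, every $a_i^0$ is finite, and
\[
\delta^*=\limsup_{i\to\infty}\frac1{i\tau}\log\ \opt_\pi\ \E\Big[\big(X^\pi_{i\tau}\big)^{\alpha(1-\gamma)}\Big],\qquad X_0^\pi=1 .
\]
\end{corollary}

\begin{rem}
Put $p=\alpha(1-\gamma)$, and suppose that $0\le r_t\le\bar r$ and $\|\xi_t\|^2\le M_0$. \cite{WYY24b} assume that
\[
\delta>\Big(\bar rp+\frac{pM_0}{2(1-p)}\Big)\vee0 .
\]
The right-hand side is an upper bound for $\delta^*$. For $p>0$ this follows from It\^o's formula for $X^p$, and for $p\le0$ from holding the bank account. The bound uses only the extreme values of the coefficients and does not depend on $K$. For example, if $K=\{0\}$ and $r$ is constant, then $\delta^*=rp$ whatever the value of $M_0$.
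\end{rem}

\section{Periodic Evaluation under Short-Selling Prohibition}\label{sec-bs}

We now take the market of \cite{WYY23}:
\[
B_t=e^{rt},\qquad dM_t=(\mu-r\mathbf 1)\,dt+\sigma\,dW_t,\qquad K=[0,\infty)^d,\qquad T_i=i\tau .
\]
The coefficients are constant, $r\ge0$, and $\sigma$ is invertible. Let $U_i=e^{-\delta T_i}U$, where $\delta>0$ and $U$ is a deterministic utility satisfying Assumption \ref{assU}. Its \emph{growth order} is
\[
\bar\alpha:=\limsup_{v\to\infty}\frac{\log(1+U(v)^+)}{\log v}\in[0,1].
\]

Let $\xi:=\sigma^{-1}(\mu-r\mathbf 1)$. Following \cite{XS92}, let $\tilde\pi^*$ minimize $\|\xi+\sigma^{-1}\tilde\pi\|$ over $\tilde\pi\in[0,\infty)^d$, and set
\[
\tilde\xi:=\xi+\sigma^{-1}\tilde\pi^*,\qquad\theta:=(\sigma^\tr)^{-1}\tilde\xi,\qquad\zeta(p):=rp+\frac{p\|\tilde\xi\|^2}{2(1-p)},
\]
\[
N_t:=\exp\Big(\big(r+\tfrac12\|\tilde\xi\|^2\big)t+\tilde\xi^\tr W_t\Big),\qquad H_i:=\frac{N_{T_{i-1}}}{N_{T_i}} .
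\]
The scalar fixed point problem of \cite{WYY23} is replaced by one for the operator
\begin{equation}\label{Psi}
\Psi f(z):=e^{-\delta\tau}\sup_{\rho\in\cR_1}\E\big[U(z\rho)+f(z\rho^{1-\gamma})\big].
\end{equation}

\begin{thm}\label{bs}
Suppose that $\bar\alpha<1$. If $\delta<\zeta((1-\gamma)\bar\alpha)$, then $V\equiv+\infty$.

If $\delta>\zeta((1-\gamma)\bar\alpha)$, then all conclusions of Theorem \ref{main} hold, as well as the following.
\begin{enumerate}
\item[(i)] Fix $\alpha_1\in(\bar\alpha,1)$ with $\delta>\zeta((1-\gamma)\alpha_1)$. Let $\cG$ be the class of concave nondecreasing $f:(0,\infty)\to\RR$ with $\sup_zf(z)/(1+z^{\alpha_1})<\infty$. Then $u$ is the unique fixed point of $\Psi$ in $\cG$. It is the increasing limit of $\Psi^kf_0$, where $f_0:=U/(e^{\delta\tau}-1)$.
\item[(ii)] For each $z>0$, the function
\[
\rho\mapsto zU'(z\rho)+(1-\gamma)z\rho^{-\gamma}u'(z\rho^{1-\gamma})
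\]
is a decreasing bijection of $(0,\infty)$. Let $I(z,\cdot)$ be its inverse. There is a unique $\lambda(z)>0$ with $\E[H_1I(z,\lambda(z)H_1)]=1$. With $Y^*_{i-1}=(X^*_{T_{i-1}})^{1-\gamma}$, the optimal wealth satisfies
\[
X^*_{T_i}=X^*_{T_{i-1}}\,I\big(Y^*_{i-1},\lambda(Y^*_{i-1})H_i\big),\qquad i\ge1 .
\]
\item[(iii)] For $0\le t\le\tau$ and $g>0$, define
\begin{equation}\label{Fdef}
F(z;t,g):=\E\left[\frac1{N_{\tau-t}}\,I\Big(z,\frac{\lambda(z)}{gN_{\tau-t}}\Big)\right].
\end{equation}
For $t\in[T_{i-1},T_i)$ and $g_t:=N_t/N_{T_{i-1}}$, the optimal wealth and proportions are
\[
X_t^*=X^*_{T_{i-1}}F(Y^*_{i-1};t-T_{i-1},g_t),\qquad
\pi_t^*=g_t\,\frac{\partial_gF}{F}(Y^*_{i-1};t-T_{i-1},g_t)\ \theta .
\]
The multiplier of $\theta$ is nonnegative. If $\tilde\xi=0$, the formula is read as $\pi^*=0$.
\end{enumerate}
\end{thm}

All these agents therefore hold the same mutual fund $\theta$. The utility, the parameter $\gamma$ and the period length affect only the exposure to it.

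\begin{rem}
For $U(v)=v^\alpha/\alpha$ we have $\bar\alpha=\alpha^+$ and $u(z)=A^*z^\alpha/\alpha$. The equation $u=\Psi u$ becomes the scalar equation for $A^*$ in \cite{WYY23}, and (ii) gives the optimal returns of their Theorem 3.1. For $\alpha\in(0,1)$, Lemma \ref{deflator} gives
\[
a_i=\exp\big(-\delta T_i+\zeta(\alpha)\tau+\zeta(\alpha(1-\gamma))T_{i-1}\big).
\]
By Theorem \ref{power}(ii), the value is then infinite at the critical rate as well. Thus, for $\delta>0$, their Assumption 1 is necessary as well as sufficient for a finite value.
\end{rem}

\section{Proofs}\label{sec-proof}

Apart from textbook stochastic calculus, we use two published results.
\begin{enumerate}
\item[(KK)] \citet[Theorem 3.12]{KK07}. Consider a semimartingale market with predictable closed convex constraints as in Section \ref{sec-model}, on a horizon given by a stopping time. If the terminal values of the discounted wealth processes starting from one are bounded in probability, then a num\'eraire portfolio exists.
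\item[(DS)] \citet[Lemma A1.1]{DS94}. For every sequence $(f_n)$ of nonnegative random variables, there are $g_n\in\operatorname{conv}(f_n,f_{n+1},\dots)$ that converge almost surely to a $[0,\infty]$-valued limit.
\end{enumerate}

\subsection{Proofs in Section \ref{sec-model}}

\begin{proof}[Proof of Lemma \ref{market}]
(i) Let $\pi,\pi'$ generate $\rho,\rho'$ and vanish outside $(T_{i-1},T_i]$. Put $Z=\mathcal E(\pi\cdot M)$ and $Z'=\mathcal E(\pi'\cdot M)$. The process
\[
w:=\frac{\lambda Z_-}{\lambda Z_-+(1-\lambda)Z'_-}\,\mathbf 1_{(T_{i-1},T_i]}
\]
is predictable and $[0,1]$-valued. Hence $\pi'':=w\pi+(1-w)\pi'$ is a portfolio, and $\mathcal E(\pi''\cdot M)=\lambda Z+(1-\lambda)Z'$.

(ii) Holding the bank account until $T_{i-1}$ shows that $B_{T_{i-1}}\cR_i$ consists of attainable values of $X_{T_i}$. Conversely, $X_{T_i}=R_1\cdots R_i$, and a finite product of sets bounded in probability is bounded in probability.

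(iii) The semimartingale property, stochastic integrals, null investments and NUPBR are unchanged by an equivalent change of measure. So (KK) gives a num\'eraire portfolio $\hat\pi$ under $\QQ$. Let $X$ have return $\rho$ in period $i$. Follow $\hat\pi$ until $T_{i-1}$ and the portfolio of $X$ afterwards, and let $L$ be the resulting wealth divided by $N$. Then $L$ is a positive $\QQ$-supermartingale with $L=1$ on $[0,T_{i-1}]$ and $L_{T_i}=\rho/\hat\rho$. This gives the inequality. If $\rho=\hat\rho$, then $L_{T_i}=1$, so $L_{t\wedge T_i}\ge1$ and $\E_\QQ[L_{t\wedge T_i}]\le1$ for all $t$. Hence $L=1$ on $[0,T_i]$.
\end{proof}

\subsection{Proofs in Section \ref{sec-general}}

We regard sequences as functions on $\Omega\times\mathbb N$ with the product of $\PP$ and counting measure. We write $\av f:=\E[\sum_if_i]$ and $U(P):=(U_i(P_i))_{i\ge1}$. This measure is equivalent to a probability, so (DS) applies to it. Convergence in probability of all coordinates implies almost everywhere (a.e.) convergence along a subsequence.

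\begin{proof}[Proof of Lemma \ref{mix}]
By Lemma \ref{market}(i), $R''$ is a strategy. Let $(P'',Y'')$ correspond to $(z+z',R'')$. Suppose that $Y''_{i-1}\ge Y_{i-1}+Y'_{i-1}$, which is true for $i=1$. Then
\[
P_i''\ge(Y_{i-1}+Y'_{i-1})R_i''=P_i+P_i' .
\]
By concavity of $t\mapsto t^c$,
\[
Y_i''\ge(Y_{i-1}+Y'_{i-1})(R_i'')^c\ge Y_{i-1}R_i^{\,c}+Y'_{i-1}(R_i')^c=Y_i+Y_i' .
\]
This completes the induction. If $0<c<1$, the last inequality is strict on $\{R_i\ne R_i'\}$. On that set, $P''_{i+1}>(Y_i+Y_i')R''_{i+1}=P_{i+1}+P'_{i+1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{suff}]
(i) Take $\rho=R_i$ in \eqref{dualset} and multiply by $Y_{i-1}$. This gives
\[
\E_{i-1}[q_iP_i+\ell_iY_i]\le\ell_{i-1}Y_{i-1}.
\]
By induction, $\E[\sum_{i\le k}q_iP_i+\ell_kY_k]\le z\ell_0$. Drop the term $\ell_kY_k$ and let $k\to\infty$.

(ii) Fix $\rho\in\cR_i$ and put $G:=\rho/R_i^*$. Applying \eqref{foc} to $\mathbf 1_A\rho+\mathbf 1_{\Omega\setminus A}R_i^*$ for all $A\in\cF_{T_{i-1}}$ yields
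\begin{equation}\label{condfoc}
\E_{i-1}[D_iG]\le\E_{i-1}[D_i].
\end{equation}
Since $G^c\le cG+\gamma$, we get
\[
Y^*_{i-1}\E_{i-1}\big[q_i^*\rho+\ell_i^*\rho^c\big]=\E_{i-1}[m_iG+s_iG^c]\le\E_{i-1}[D_iG+\gamma s_i]\le\E_{i-1}[m_i+s_i]=s_{i-1}.
\]
Thus $(q^*,\ell^*)\in\cD$, with $\ell_0^*=s_0/z$.

For $P=P(z',R)$, concavity gives $U(P)\le U(P^*)+q^*(P-P^*)$. By (i), the right-hand side is integrable and
\[
J(P)\le J(P^*)+z's_0/z-s_0 .
\]
The case $z'=z$ gives optimality, and the general case gives \eqref{supergrad}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
Fix $z>0$. For each $\eta>0$ choose $\underline P^\eta\in\cC(\eta)$ with $J(\underline P^\eta)$ finite.

\emph{Step 1: the relaxed problem has a maximizer.} For $z'>0$ and $P\in\cC(z')$, monotonicity and \eqref{cone} give
\begin{equation}\label{pospart}
\av{U(P)^+}\le\av{U(P+\underline P^1)^+}\le\bar u(z'+1)+\av{U(\underline P^1)^-}=:\psi(z').
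\end{equation}
The function $\psi$ is finite, and $\psi(z')/z'\to0$ as $z'\to\infty$. In particular, $J$ is a concave $[-\infty,\infty)$-valued function on $\bigcup_{z'}\cC(z')$. By \eqref{cone}, $\bar u$ is concave.

We have $P_i(z,R)=zR_i\prod_{j<i}R_j^c$, so by Lemma \ref{market}(ii) each coordinate of $\cC(z)$ is bounded in probability. By (DS) and concavity of $J$, there is therefore a maximizing sequence $P^n\in\cC(z)$ that converges a.e.\ to a finite limit $P^*\in\cC(z)$.

Put $g_n:=(U(P^n)^+-U(P^*)^+)^+$. These functions are integrable and tend to zero a.e. We claim that $\av{g_n}\to0$. If not, there is $\varepsilon>0$ with $\av{g_n}\ge2\varepsilon$ for infinitely many $n$. For any integrable $\varphi\ge0$,
\[
\av{\varphi\vee g_n}=\av\varphi+\av{g_n}-\av{\varphi\wedge g_n},
\]
and the last term tends to zero by dominated convergence. We can thus choose $n_1<n_2<\cdots$ inductively so that, for every $k$,
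\[
k\varepsilon\le\av{\max_{j\le k}g_{n_j}}\le\av{U\Big(\sum_{j\le k}P^{n_j}\Big)^+}\le\psi(kz).
\]
This contradicts $\psi(kz)=o(k)$, and the claim follows. Hence $\limsup_n\av{U(P^n)^+}\le\av{U(P^*)^+}$. Fatou's lemma for the negative parts now gives $J(P^*)=\bar u(z)$.

\emph{Step 2: a supporting linear functional.} Put $q:=U'(P^*)\in(0,\infty]$ and use the convention $\infty\cdot0=0$. Let $P\in\cC(z')$ have $J(P)$ finite. As $\varepsilon$ decreases from $1$ to $0$, the quotient
\[
\varepsilon^{-1}\big[U(P^*+\varepsilon(P-P^*))-U(P^*)\big]
\]
increases from the integrable function $U(P)-U(P^*)$ to $q(P-P^*)$. Also $P^*+\varepsilon(P-P^*)\in\cC(z+\varepsilon(z'-z))$. By monotone convergence,
\begin{equation}\label{directional}
\av{q(P-P^*)}\le\lim_{\varepsilon\downarrow0}\frac{\bar u(z+\varepsilon(z'-z))-\bar u(z)}{\varepsilon}.
\end{equation}
The choice $P=2P^*$ gives $s:=\av{qP^*}\le z\bar u'_+(z)<\infty$. The choice $P=\underline P^\eta$ with $\eta<z$ gives $-s\le-(z-\eta)\bar u'_-(z)$. Letting $\eta\downarrow0$, we get $z\bar u'_-(z)\le s\le z\bar u'_+(z)$. Since $\bar u$ is concave, it is differentiable at $z$ and $s=z\bar u'(z)$.

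For arbitrary $P\in\cC(z)$, apply \eqref{directional} to $P+\underline P^\eta\in\cC(z+\eta)$ and let $\eta\downarrow0$. We obtain
\begin{equation}\label{support}
\av{qP}\le s=\av{qP^*},\qquad P\in\cC(z).
\end{equation}
Since $\cC(z)$ contains strictly positive sequences, $q<\infty$ a.e.

\emph{Step 3: approximation by strategies.} By the definition of $\cC(z)$, there are strategies $R^n$ such that $\hat P^n:=P(z,R^n)$ satisfies $\liminf_n\hat P^n\ge P^*$ a.e. Dominated convergence gives $\langle q(P^*-\hat P^n)^+\rangle\to0$, while \eqref{support} gives $\langle q(\hat P^n-P^*)\rangle\le0$. Hence $\langle q|\hat P^n-P^*|\rangle\to0$. As $q>0$, we may pass to a subsequence along which $\hat P^n\to P^*$ a.e. Put $Y^n:=Y(z,R^n)$. By \eqref{PY},
\begin{equation}\label{Ylimit}
Y_j^n\to Y_j^*\quad\text{a.s.},\qquad\text{where}\quad Y_0^*:=z,\quad Y_j^*:=(P_j^*)^c(Y_{j-1}^*)^\gamma
\end{equation}
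and $0^0:=1$.

\emph{Step 4: $P^*$ is strictly positive.} For $\gamma\in\{0,1\}$ this follows from $q<\infty$ and $U_i'(0)=\infty$. Let $0<\gamma<1$, and suppose that $i$ is the first index for which $A:=\{P_i^*=0\}$ has positive probability. Then $Y_{i-1}^*>0$ a.s., and $Y_i^n\to0$ on $A$. For $j>i$, the sequence $(\hat P_j^n/Y_i^n)_n$ is bounded in probability by Lemma \ref{market}(ii). Therefore
\begin{equation}\label{absorb}
P_j^*=0\quad\text{on }A,\qquad j\ge i .
\end{equation}

For $\varepsilon\in(0,1)$, modify $R^n$ as follows. Replace $R_i^n$ by $(1-\varepsilon)R_i^n+\varepsilon R_i^B$, and for $j>i$ replace $R_j^n$ by $\mathbf 1_{\Omega\setminus A}R_j^n+\mathbf 1_AR_j^B$. Since $A\in\cF_{T_i}$, Lemma \ref{market}(i) shows that the result is a strategy. Let $\tilde P^n$ be its performance. Then $\tilde P_j^n\ge(1-\varepsilon)\hat P_j^n$ holds everywhere for $j\le i$, and on $\Omega\setminus A$ for $j>i$. On $A$ we have
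\[
\tilde P_{i+1}^n\ge\varepsilon^cY_{i-1}^n(R_i^B)^cR_{i+1}^B .
\]
By \eqref{support}, \eqref{absorb} and Fatou's lemma,
\[
s\ge(1-\varepsilon)s+\varepsilon^c\,\E\big[\mathbf 1_A\,q_{i+1}Y_{i-1}^*(R_i^B)^cR_{i+1}^B\big].
\]
The expectation is positive and does not depend on $\varepsilon$. As $c<1$, the inequality fails for small $\varepsilon$. Thus $P^*>0$ a.e.

\emph{Step 5: $P^*$ is generated by a strategy.} Put $R_j^*:=P_j^*/Y_{j-1}^*>0$. By \eqref{Ylimit}, $R_j^n\to R_j^*$ a.s., and $(P^*,Y^*,R^*)$ satisfies \eqref{PY}. Define $m_j,s_j,D_j$ by \eqref{msD}, so that $s_0=s$. It remains to prove \eqref{foc} and $R_i^*\in\cR_i$.

Fix $i$ and $\rho\in\cR_i$. Put $G:=\rho/R_i^*$ and $G_\varepsilon:=1+\varepsilon(G-1)$. Replace $R_i^n$ by $(1-\varepsilon)R_i^n+\varepsilon\rho$ and keep the other returns of $R^n$. As $n\to\infty$, the resulting performance converges to $P_j^*$ for $j<i$, to $P_i^*G_\varepsilon$ for $j=i$, and to $P_j^*G_\varepsilon^c$ for $j>i$. By \eqref{support} and Fatou's lemma,
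\[
\E\bigg[m_i(G-1)+\frac{G_\varepsilon^c-1}{\varepsilon}\sum_{j>i}m_j\bigg]\le0 .
\]
As $\varepsilon\downarrow0$, the quotient increases to $c(G-1)$, and it is at least $G^c-1\ge-1$. Monotone convergence and conditioning on $\cF_{T_i}$ give $\E[D_i(G-1)]\le0$. This is \eqref{foc}.

The variable $D_i$ is positive and integrable, so $d\QQ_i/d\PP:=D_i/\E[D_i]$ defines a probability $\QQ_i\sim\PP$. Let $\hat\rho\in\cR_i$ be given by Lemma \ref{market}(iii) for $\QQ_i$. Fatou's lemma along $R_i^n$ gives $\E_{\QQ_i}[R_i^*/\hat\rho]\le1$, and \eqref{foc} gives $\E_{\QQ_i}[\hat\rho/R_i^*]\le1$. Since $t+1/t>2$ for positive $t\ne1$, it follows that
\begin{equation}\label{identify}
R_i^*=\hat\rho\in\cR_i .
\end{equation}
Thus $R^*$ is a strategy that satisfies the first-order condition at $z$, and $u(z)\ge J(P^*)=\bar u(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{(a) implies (b).} Choose a strategy $R$ for which $\underline P:=P(1,R)$ has finite objective. Let $P\in\cC(z)$, and let $P^n\to P$ a.e., with each $P^n\ge0$ dominated by the performance of a strategy started at $z$. Lemma \ref{mix} gives $J(P^n+\underline P)\le u(z+1)$. By Fatou's lemma with the integrable lower bound $U(\underline P)$,
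\[
J(P)\le J(P+\underline P)\le u(z+1).
\]
Hence $u(z)\le\bar u(z)\le u(z+1)$, and Proposition \ref{exist} applies. Finally, $s_0(z)/z=u'(z)\to0$ because $u$ is concave and $u(z)/z\to0$.

\emph{(b) implies (a).} By Proposition \ref{suff}, $u$ is real-valued. It is nondecreasing, and \eqref{supergrad} gives $\limsup_{z'\to\infty}u(z')/z'\le s_0(z)/z$ for every $z$. Hence $u(z')/z'\to0$. Since $D_i/R_i^*>0$ and $\E[D_i]\le s_0$, inequality \eqref{foc} shows that $\cR_i$ is bounded in probability. So NUPBR holds by Lemma \ref{market}(ii).

Now assume (a) and (b), and let $R^*$ be the strategy constructed in Proposition \ref{exist}.

(i) By Proposition \ref{suff}, every strategy satisfying the first-order condition is optimal. It remains to show that there is only one optimal strategy. Let $R$ and $R'$ be optimal. Lemma \ref{mix}, with both initial values equal to $z/2$, gives a strategy $R''$ with
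\[
P(z,R'')\ge\tfrac12P(z,R)+\tfrac12P(z,R').
\]
If $0<\gamma<1$, the inequality is strict in coordinate $i+1$ on $\{R_i\ne R_i'\}$. This event must be null, since otherwise concavity and strict monotonicity would give $J(P(z,R''))>u(z)$. If $\gamma\in\{0,1\}$, strict concavity gives $P(z,R)=P(z,R')$, and then $R=R'$ by \eqref{PY}.

(ii) This follows from (i), \eqref{identify} and the last assertion of Lemma \ref{market}(iii).

(iii) This follows from Proposition \ref{exist}, since $s_0>0$ and a differentiable concave function is continuously differentiable.

(iv) For $(q,\ell)\in\cD$ we have $\Phi(q)\ge U(P^*)-qP^*$. By Proposition \ref{suff}(i), the right-hand side is integrable, with integral at least $u(z)-z\ell_0$. So the dual objective is well defined and is at least $u(z)$. For the pair \eqref{dualopt}, we have $\Phi(q^*)=U(P^*)-q^*P^*$ and $\av{q^*P^*}=s_0=z\ell_0^*$, which gives equality.
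\end{proof}

\begin{proof}[Proof of Corollary \ref{AE}]
We need only check that $u(z)/z\to0$. As $u$ is nondecreasing, an upper bound suffices. If $U$ is bounded above, so is $u$.

Otherwise there are $\kappa\in(0,1)$ and $v_0>0$ such that $U(v_0)>0$ and $vU'(v)\le\kappa U(v)$ for $v\ge v_0$. Integrating gives, for $z\ge1$ and $v>0$,
\[
U(zv)\le z^\kappa U(v\vee v_0)\le z^\kappa\big(U(v)^++U(v_0)\big).
\]
Let $\underline P$ be a performance started at $1$ with finite objective. By Lemma \ref{mix}, as in \eqref{pospart},
\[
\sup_R\E\bigg[\sum_i\beta_iU(P_i(1,R))^+\bigg]\le u(2)+\E\bigg[\sum_i\beta_iU(\underline P_i)^-\bigg]<\infty .
\]
Hence there is a constant $C$ with $u(z)\le Cz^\kappa$ for $z\ge1$.
\end{proof}

\subsection{Proofs in Section \ref{sec-power}}

\begin{proof}[Proof of Theorem \ref{power}]
(i) We have $u(z)=A^*z^\alpha/\alpha$. So $A^*<\infty$ is necessary, and it implies condition (a) of Theorem \ref{main}. By scaling, the optimizer does not depend on $z$. Here $m_i=\beta_i(P_i^*)^\alpha$, which gives $A_0=A^*$.

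Let $\rho\in\cR_i$ and $G=\rho/R_i^*$. The functions $t^\alpha/\alpha$ and $t^{\alpha c}/\alpha$ are concave, with slopes $1$ and $c$ at $t=1$. Therefore
\[
\frac{(Y_{i-1}^*)^\alpha}{\alpha}\big(\beta_i\rho^\alpha+A_i\rho^{\alpha c}\big)=\frac1\alpha\big(m_iG^\alpha+s_iG^{\alpha c}\big)\le\frac1\alpha(m_i+s_i)+D_i(G-1),
\]
with equality for $\rho=R_i^*$. Apply $\E_{i-1}$ and use \eqref{condfoc} to obtain \eqref{recursion}.

(ii) Let $w_1,\dots,w_k>0$ have sum at most one, and let $R^1,\dots,R^k$ be strategies. Repeated use of Lemma \ref{mix} gives a strategy $R$ with
\begin{equation}\label{diag}
P_i(1,R)\ge w_iP_i(1,R^i),\qquad i\le k .
\end{equation}

Suppose that $\alpha\in(0,1)$. Clearly $A^*\le\sum_ia_i$. By \eqref{diag}, $A^*\ge\sum_{i\le k}w_i^\alpha a_i$. If some $a_i$ is infinite, so is $A^*$. Otherwise take $w_1,\dots,w_k$ proportional to $a_i^{1/(1-\alpha)}$ with sum one. This gives $A^*\ge(\sum_{i\le k}a_i^{1/(1-\alpha)})^{1-\alpha}$, and we let $k\to\infty$.

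Suppose that $\alpha<0$. Clearly $A^*\ge\sum_ia_i$. Each $a_i$ is positive, because the variables $P_i(1,R)$ are bounded in probability. For the upper bound we may assume that $\Sigma:=\sum_ia_i^{1/(1-\alpha)}$ is finite. Put $w_i:=a_i^{1/(1-\alpha)}/\Sigma$. Given $\varepsilon>0$, choose $R^i$ with $\E[\beta_iP_i(1,R^i)^\alpha]\le(1+\varepsilon)a_i$, and set $P_i:=w_iP_i(1,R^i)$. By \eqref{diag}, each truncation $(P_1,\dots,P_k,0,0,\dots)$ belongs to $\cC(1)$, and hence so does $P$. Moreover,
\[
\E\bigg[\sum_i\beta_iP_i^\alpha\bigg]\le(1+\varepsilon)\sum_iw_i^\alpha a_i=(1+\varepsilon)\Sigma^{1-\alpha}.
\]
Thus $\bar u(z)=z^\alpha\bar u(1)$ is finite and sublinear, and Proposition \ref{exist} gives $u=\bar u$. It follows that $A^*\le(1+\varepsilon)\Sigma^{1-\alpha}$. Let $\varepsilon\downarrow0$.

(iii) We have $a_i=e^{-\delta i\tau}a_i^0$. If $\delta>\delta^*$, these numbers decay at least geometrically, and both series in (ii) converge. If $\delta<\delta^*$, they are unbounded, and both series diverge.
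\end{proof}

\begin{proof}[Proof of Corollary \ref{ito}]
Let $Z:=B^{-1}\mathcal E(-\int\xi^\tr dW)$. For every portfolio, $ZX^\pi$ is a positive local martingale. Hence NUPBR holds, and $H:=Z_{T_i}/Z_{T_{i-1}}$ satisfies $\E_{i-1}[H\rho]\le1$ for $\rho\in\cR_i$. H\"older's inequality gives
\begin{equation}\label{holder}
\E_{i-1}[\rho^{\,p}]\le\big(\E_{i-1}[H^{p/(p-1)}]\big)^{1-p}\qquad\text{for }p\in(0,1),
\end{equation}
and the reverse inequality for $p<0$. Since $r$ and $\xi$ are bounded, the right-hand side lies between two positive constants that do not depend on $i$. The same is true of $(R_i^B)^p$.

Using these bounds with $p=\alpha c$ shows that $\opt_\pi\E[(X^\pi_{T_{i-1}})^{\alpha c}]$ is finite and positive; it equals one if $c=0$. Now $P_i(1,R)^\alpha=X_{T_{i-1}}^{\alpha c}R_i^\alpha$, and $R_i$ may be chosen independently of the earlier returns. Using the bounds with $p=\alpha$, we see that the ratio
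\[
a_i^0\Big/\opt_\pi\E\big[(X^\pi_{T_{i-1}})^{\alpha c}\big]
\]
lies between two positive constants that do not depend on $i$. The claims follow.
\end{proof}

\subsection{Proofs in Section \ref{sec-bs}}

Put $\beta:=e^{-\delta\tau}\in(0,1)$. Since $r\ge0$, we have $P_i(z,R^B)\ge z$ and $Y_i(z,R^B)\ge z$ for all $i$. The first lemma is standard; see \cite{XS92}.

\begin{lem}\label{deflator}
The vector $\theta$ belongs to $K$, and $N$ is the wealth of the constant portfolio $\theta$ started from one. For $\rho\in\cR_i$ and $p\in[0,1)$,
\[
\E_{i-1}[H_i\rho]\le1,\qquad\E_{i-1}[\rho^{\,p}]\le e^{\zeta(p)\tau}.
\]
The constant portfolio $\theta/(1-p)$ attains the second bound. In particular, NUPBR holds.
\end{lem}

\begin{proof}
The gradient of $\frac12\|\xi+\sigma^{-1}\tilde\pi\|^2$ at $\tilde\pi^*$ is $\theta$. Hence $\theta\ge0$ and $\theta^\tr\tilde\pi^*=0$. It follows that $\theta^\tr(\mu-r\mathbf 1)=\|\tilde\xi\|^2$. Together with $\sigma^\tr\theta=\tilde\xi$, this identifies $N$. By It\^o's formula, $X^\pi/N$ has drift $-(X^\pi/N)\pi^\tr\tilde\pi^*\le0$, so it is a positive supermartingale. This gives the first inequality, and the second follows as in \eqref{holder}. The case of equality is a lognormal moment computation.
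\end{proof}

For the next lemma, assume that $\delta>\zeta(c\bar\alpha)$, and let $\alpha_1$ and $\cG$ be as in Theorem \ref{bs}(i). There is $C>0$ with $U(v)\le C(1+v^{\alpha_1})$ for all $v>0$. By Lemma \ref{deflator}, every strategy satisfies
\begin{equation}\label{moments}
\E[Y_i^{\alpha_1}]\le z^{\alpha_1}e^{\zeta(c\alpha_1)T_i},\qquad\E[P_i^{\alpha_1}]\le z^{\alpha_1}e^{\zeta(\alpha_1)\tau+\zeta(c\alpha_1)T_{i-1}}.
\end{equation}

\begin{lem}\label{oneperiod}
\begin{enumerate}
\item[(i)] If $f\in\cG$, then $\Psi f$ belongs to $\cG$ and is strictly increasing.
\item[(ii)] Let $f\in\cG$ be strictly increasing, and put $h_z(\rho):=U(z\rho)+f(z\rho^c)$. For $z,w>0$, the function $\rho\mapsto h_z(\rho)-w\rho$ has a unique maximizer $I_f(z,w)\in(0,\infty)$. The equation $\E[H_1I_f(z,\lambda H_1)]=1$ has a smallest positive root $\lambda_f(z)$. For every positive $\cF_{T_{i-1}}$-measurable $Y$, the return $\rho^f:=I_f(Y,\lambda_f(Y)H_i)$ belongs to $\cR_i$, and
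\begin{equation}\label{onestep}
\beta\,\E_{i-1}[h_Y(\rho)]\le\beta\,\E_{i-1}[h_Y(\rho^f)]=\Psi f(Y),\qquad\rho\in\cR_i .
\end{equation}
It is generated by the portfolio of Theorem \ref{bs}(iii), with $(I_f,\lambda_f,Y)$ in place of $(I,\lambda,Y^*_{i-1})$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The bank account gives $\Psi f\ge\beta(U+f)$, and \eqref{moments} gives the required upper bound. Concavity follows from Lemma \ref{mix} applied in the first period.

Given $\rho\in\cR_1$ and $\eta>0$, Lemma \ref{mix} with the bank account gives $\rho'\in\cR_1$ such that $(z+\eta)\rho'\ge z\rho+\eta$ and $(z+\eta)(\rho')^c\ge z\rho^c$. Choose $k$ with $\PP(\rho\le k)\ge\frac12$ for all $\rho\in\cR_1$. By concavity of $U$,
\[
\Psi f(z+\eta)\ge\Psi f(z)+\tfrac\beta2\big[U(zk+\eta)-U(zk)\big]>\Psi f(z).
\]

(ii) The function $h_z$ is strictly increasing and strictly concave, and its slope tends to infinity at zero. For $0<c<1$ the last two properties come from $f(z\rho^c)$, and for $c\in\{0,1\}$ they come from $U$. Also, $h_z(\rho)\le C_z(1+\rho^{\alpha_1})$ for some constant $C_z$. Hence $I_f$ is well defined. It is nonincreasing in $w$, with limits $\infty$ as $w\downarrow0$ and $0$ as $w\uparrow\infty$. It is jointly continuous, being the unique maximizer of a concave function that depends continuously on $(z,w)$. From $w(I_f-1)\le h_z(I_f)-h_z(1)$ we get
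\[
I_f(z,w)\le C_z'\big(1+w^{-1/(1-\alpha_1)}\big).
\]
Therefore $\chi(z,\lambda):=\E[H_1I_f(z,\lambda H_1)]$ is finite, continuous and nonincreasing in $\lambda$, with limits $\infty$ and $0$. So $\lambda_f(z)$ exists. It is Borel in $z$, because $\lambda_f(z)>\lambda$ if and only if $\chi(z,\lambda)>1$.

Suppose that $\tilde\xi\ne0$. The fund $N$ is a geometric Brownian motion with volatility $\|\tilde\xi\|$ and excess return $\|\tilde\xi\|^2$. Its state price density is thus $1/N$. Consequently \eqref{Fdef}, formed with $(I_f,\lambda_f)$, is the Black--Scholes price of the claim on $N$ with payoff $g\mapsto I_f(z,\lambda_f(z)/g)$. This payoff is positive, continuous, nondecreasing and of polynomial growth. So $F$ is positive, continuous up to $t=\tau$ and smooth for $t<\tau$, with $\partial_gF\ge0$ and $F(z;0,1)=1$. The delta hedge invests the fraction $g\partial_gF/F\ge0$ of wealth in the fund. Its stock proportions are a nonnegative multiple of $\theta$, and hence lie in $K$.

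This construction is Borel in $z$, and the increments of $W$ after $T_{i-1}$ are independent of $\cF_{T_{i-1}}$. We may therefore use it in period $i$ with $z=Y$, which shows that $\rho^f\in\cR_i$. If $\tilde\xi=0$, the budget equation gives $\rho^f=e^{r\tau}=R_i^B$ directly.

By the definition of $I_f$,
\[
h_Y(\rho)\le h_Y(\rho^f)+\lambda_f(Y)H_i(\rho-\rho^f).
\]
This bound with $\rho=1$, together with the growth bounds above, shows that $h_Y(\rho^f)$ is conditionally integrable. Since $\E_{i-1}[H_i\rho]\le1=\E_{i-1}[H_i\rho^f]$, the inequality in \eqref{onestep} follows. By independence, $\E_{i-1}[h_Y(\rho^f)]$ is the function $z\mapsto\E[h_z(I_f(z,\lambda_f(z)H_1))]$ evaluated at $Y$. The case $i=1$ of the inequality identifies this function as $\Psi f/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bs}]
In Steps 1--3 we assume that $\delta>\zeta(c\bar\alpha)$.

\emph{Step 1: a fixed point.} The operator $\Psi$ is monotone. The function $f_0=\frac\beta{1-\beta}U$ lies in $\cG$ and satisfies $\Psi f_0\ge\beta(U+f_0)=f_0$. For $\bar f(z):=C_1+C_2z^{\alpha_1}$ with $C_1,C_2>0$, Lemma \ref{deflator} gives
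\[
\Psi\bar f(z)\le\beta(C+C_1)+\beta\big(Ce^{\zeta(\alpha_1)\tau}+C_2e^{\zeta(c\alpha_1)\tau}\big)z^{\alpha_1}.
\]
Since $\beta<1$ and $\beta e^{\zeta(c\alpha_1)\tau}<1$, large $C_1$ and $C_2$ give $\Psi\bar f\le\bar f$ and $f_0\le\bar f$. Hence $f_k:=\Psi^kf_0$ increases to a limit $f\in\cG$, and $f\le\Psi f$.

For the reverse inequality, let $h_z$ be formed from $f$, and fix $\rho\in\cR_1$. The return $\rho_\varepsilon:=(1-\varepsilon)\rho+\varepsilon e^{r\tau}$ is bounded away from zero. We may therefore use monotone convergence in
\[
\beta\,\E[U(z\rho_\varepsilon)+f_k(z\rho_\varepsilon^c)]\le f_{k+1}(z).
\]
Together with concavity of $h_z$, this gives
\[
f(z)\ge\beta\,\E[h_z(\rho_\varepsilon)]\ge(1-\varepsilon)\beta\,\E[h_z(\rho)]+\varepsilon\beta h_z(e^{r\tau}).
\]
Let $\varepsilon\downarrow0$ and take the supremum over $\rho$ to obtain $f\ge\Psi f$.

\emph{Step 2: every fixed point $f\in\cG$ equals $u$.} By Lemma \ref{oneperiod}(i), $f$ is strictly increasing. Iterating \eqref{onestep} gives, for every strategy,
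\begin{equation}\label{iterate}
\E\bigg[\sum_{i\le k}\beta^iU(P_i)\bigg]+\beta^k\E[f(Y_k)]\le f(z).
\end{equation}
Equality holds for the strategy $R^f$ defined recursively by $R_i^f:=I_f(Y_{i-1},\lambda_f(Y_{i-1})H_i)$. By \eqref{moments}, all positive parts in \eqref{iterate} are integrable, $\E[\sum_i\beta^iU(P_i)^+]<\infty$, and $\beta^k\E[f(Y_k)^+]\to0$. In particular, the first term of \eqref{iterate} tends to $J(P)$. Using $R^f$, we get
\[
u(z)\ge J(P(z,R^f))\ge f(z).
\]

Conversely, let $R$ be any strategy and let $\varepsilon\in(0,1)$. Lemma \ref{mix} with the bank account gives a strategy $R'$ such that $P(z,R')\ge(1-\varepsilon)P(z,R)+\varepsilon z$ and $Y(z,R')\ge\varepsilon z$. For $R'$, the second term of \eqref{iterate} is at least $\beta^kf(\varepsilon z)$, which tends to zero. Hence
\[
f(z)\ge J(P(z,R'))\ge(1-\varepsilon)J(P(z,R))+\varepsilon f_0(z).
\]
Letting $\varepsilon\downarrow0$ gives $f\ge u$. This proves (i) and shows that $R^f$ is optimal.

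\emph{Step 3: the formulas.} We now know that $u\in\cG$ and that NUPBR holds, so condition (a) of Theorem \ref{main} is satisfied. In particular, $u$ is continuously differentiable. For $f=u$, the derivative $h_z'$ is the function displayed in (ii). By the proof of Lemma \ref{oneperiod}, it is a decreasing bijection of $(0,\infty)$, and $I_u=I$. Since $I(z,\cdot)$ is strictly decreasing, the root $\lambda(z)$ is unique. Parts (ii) and (iii) now follow from Lemma \ref{oneperiod}(ii), Step 2 and the uniqueness in Theorem \ref{main}.

\emph{Step 4: the value is infinite below the threshold.} Suppose that $0<\delta<\zeta(p)$, where $p:=c\bar\alpha$. Then $p\in(0,1)$. Put
\[
\varsigma:=\frac{\|\tilde\xi\|}{1-p},\qquad\nu:=r+\frac{\varsigma^2}2 .
\]
Then $p\nu-p^2\varsigma^2/2=\zeta(p)$, so $\nu>0$. Let $X$ be the wealth of the constant portfolio $\theta/(1-p)$ started from one. The variable $\log X_T$ is normal with mean $(\nu-p\varsigma^2)T$ and variance $\varsigma^2T$. Therefore
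\[
\PP(X_T\ge e^{\nu T})=\exp\big(-\tfrac12p^2\varsigma^2T+o(T)\big),\qquad T\to\infty,
\]
and this also holds when $\varsigma=0$.

Fix $z>0$ and choose $v_k\to\infty$ with $U(v_k)=v_k^{\bar\alpha+o(1)}$. Let $n_k$ be the least positive integer with $\frac z2e^{c\nu n_k\tau}\ge v_k$, and write $T=n_k\tau$. Then $\log v_k=c\nu T+O(1)$, so $U(v_k)=\exp(p\nu T+o(T))$.

Consider the strategy that follows $X$ until $T$ and holds the bank account afterwards. Combine it with $R^B$ by Lemma \ref{mix}, with both initial values equal to $z/2$. The resulting performance is at least $z/2$ at every date, and at least $v_k$ at date $n_k+1$ on $\{X_T\ge e^{\nu T}\}$. Hence, for large $k$,
\[
u(z)\ge\beta^{n_k+1}U(v_k)\,\PP(X_T\ge e^{\nu T})-\frac\beta{1-\beta}U(z/2)^- .
\]
The first term is $\exp((\zeta(p)-\delta)T+o(T))$, which tends to infinity with $k$. Thus $u\equiv+\infty$, and so $V\equiv+\infty$.
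\end{proof}

\end{document}
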